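# The Minimax Regret of Absolutely Expedient Learning Rules for Multi-arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rule is absolutely expedient if each update raises its mean reward in expectation, after every history and in every stationary environment. We determine what this classical requirement costs in regret when the time horizon is unknown. With $N$ arms and arbitrarily changing rewards, the best achievable order is $N^{1-\beta}T^{\beta}$, where $\beta=(\sqrt5-1)/2\approx0.618$. With stationary rewards it is $\sqrt{NT\log\log T}$. Unrestricted algorithms achieve $\sqrt{NT}$ in both cases. We also find the exact trade-off between regret in a fixed environment and regret in a changing one. The optimal rules are policy gradient algorithms with state-dependent learning rates, which we analyse with Foster-Lyapunov functions.

## 1 Introduction.

A learning rule for a bandit problem keeps a probability vector over a set of arms. It draws an arm, observes a reward and revises the vector. One of the oldest requirements placed on such a rule is that no revision should be expected to do harm: whatever the mean rewards, and whatever has happened so far, the new vector should on average earn more than the old one. Lakshmivarahan and Thathachar [11] called this *absolute expediency*. It is a central design principle for learning automata [15], and was later studied in economics by Börgers, Morales and Sarin [5]. Every unbiased stochastic gradient ascent on the probabilities has this property, whatever its step sizes, baselines and positive definite preconditioners, provided it needs no projection.

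Absolute expediency concerns a single step. A long-standing question is how good such a rule can be in the long run. The classical answer is $\epsilon$-optimality: in a given stationary environment, a small step size makes convergence to a wrong arm unlikely [15]. This extends to changing environments in which one arm remains the best [4].

The modern measure of long-run performance is regret. Unrestricted algorithms have regret $O(\sqrt{NT})$ at all times $T$, against any sequence of rewards [19], and this order is optimal [2]. We ask whether an absolutely expedient rule can match them and, if not, what its best rate is. We have not found the question posed in these terms. To our knowledge, no absolutely expedient rule had been shown to have even $o(T)$ regret against arbitrary rewards as $T\to\infty$, and no lower bound specific to these rules was known.

We give matching upper and lower bounds. The best order is $N^{0.382\ldots}T^{0.618\ldots}$, the exponent of $T$ being the reciprocal of the golden ratio. A single change in the environment forces this rate. With no changes, the cost falls to a factor $\sqrt{\log\log T}$.

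Our starting point is the SAMBA algorithm of Denisov and Walton [6]. Their idea is to give an arm of probability $p$ the learning rate $\gamma(p)=\alpha(p)p^2$, with $\alpha$ constant or slowly varying. They control the recovery of a neglected arm with the Lyapunov function $\int_p^1du/\gamma(u)$. They consider neither absolute expediency nor changing rewards. However, the expected one-step gain of SAMBA is a sum of squares, so it is absolutely expedient. Our lower bound shows that such a rule must reduce probabilities much more slowly than SAMBA does. Taking $\alpha$ to be a power of $p$, with a decreasing cap, gives the right speed.

### 1.1 Further Literature.

General conditions for absolute expediency are given in [1, 5, 11]. The fact that it forces zero drift when all arms are tied, our Lemma 2, is due to this literature; see especially [5]. Almost sure convergence to the best arm under shrinking step sizes is studied in [12, 16]. In a fixed stationary environment with a unique best arm, [6] obtains regret $\log T$ times an arbitrarily slowly growing factor.

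The closest result for changing rewards is the LB-Prod algorithm of Zimmert and Marinov [18]. It is essentially our update (1) with $\gamma(p)=\eta p^2$, and we borrow that form of update. It has regret $O(\sqrt{NT\log T})$ when $\eta$ is tuned to a known horizon $T$. The usual restarts cannot remove this tuning, because a restart is not expedient. Their algorithm TS-Prod performs well in both stationary and changing environments, and uses a biased update. Theorem 2 shows that no absolutely expedient rule can do the same.

Orabona and Pál [14] showed that particular mirror descent algorithms fail with decreasing learning rates. Fang et al. [7] repair this by mixing in the initial point. Our lower bound applies to every absolutely expedient rule. Hiding a change on a rarely played arm is a familiar device [3, 9]. Our iterated logarithm bound is in the spirit of Farrell's bound for sequential tests [8].

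### 1.2 Organization.

Section 2 motivates the algorithm and states the results. Section 3 gives the formal model. Theorems 1 and 2 are proved in Sections 4 and 5, and Section 6 concludes. Theorem 3 needs a second algorithm and is proved in Appendix A.

## 2 Preliminaries.

### 2.1 Heuristic Motivation.

This subsection is informal and is not used in the proofs.

Take two arms. Suppose that the second is played with probability $p=d^{\sigma-1}$ once its cumulative reward trails by $d$. Exploring it while it falls behind then costs about $d^\sigma$, which is at most $T^\sigma$.

Now let the arms become tied. A rule that gains in expectation whichever arm is better can have no drift at a tie. So $p$ is a martingale, and the rule cannot raise its exploration merely because time has passed. In the next $T$ rounds it plays the second arm about $pT$ times, and so cannot notice an advantage of size $(pT)^{-1/2}$. Missing that advantage costs $\sqrt{T/p}$. This outweighs the deficit $d$ for $d$ up to order $T^{1/(1+\sigma)}$. The worst-case regret should therefore be
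$$
\max\{T^{\sigma},\,T^{1/(1+\sigma)}\},
$$
which is smallest when $\sigma(1+\sigma)=1$.

The same calculation suggests an algorithm. If $p=d^{\sigma-1}$, then a unit change in $d$ changes $p$ by a multiple of $p^{2+\kappa}$, where $\kappa=\sigma/(1-\sigma)$. We take this as the learning rate, and cap it to limit the noise when $p$ is large.

### 2.2 Algorithm and Main Results.

Let $\beta=(\sqrt5-1)/2$, so that $\beta(1+\beta)=1$. For a parameter $\sigma\in(0,\beta]$, set
$$
\kappa=\frac{\sigma}{1-\sigma},\qquad
\eta_t=\Big(1+\frac tN\Big)^{-\sigma/(1+\sigma)},\qquad
\gamma_t(p)=\frac{p^2}{2}\min\{(Np)^\kappa,\ \eta_t\}.
$$
Let $I_a$ indicate that arm $a$ is played, and let $R_a$ be its reward.

**Algorithm 1.** Start with $p_a=1/N$. In round $t$, draw an arm from $p$ and update every arm by
$$
p_a\leftarrow p_a+\gamma_t(p_a)(\hat R_a-B),\qquad
\hat R_a=\frac{I_aR_a}{p_a},\qquad
B=\frac{\sum_b\gamma_t(p_b)\hat R_b}{\sum_b\gamma_t(p_b)}. \tag{1}
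$$

We write $\mathcal Rg(T;r)$ for the regret in environment $r$. Its supremum over all environments is $W(T)$, and its supremum over stationary environments is $W_{\rm st}(T)$. Our main result is the following.

**Theorem 1.**
*a) Algorithm 1 with $\sigma=\beta$ is absolutely expedient. For a universal constant $C$ and all $N\ge2$ and $T\ge1$, it satisfies*
$$
W(T)\le CN^{1-\beta}T^\beta .
$$
*b) Every absolutely expedient rule satisfies*
$$
\limsup_{T\to\infty}\frac{W(T)}{N^{1-\beta}T^\beta}\ge\frac1{13}.
$$

Smaller values of $\sigma$ do better in a fixed environment and worse in a changing one. This trade-off cannot be improved.

**Theorem 2.** *Let $\sigma\in(0,\beta]$.*

*a) Algorithm 1 is absolutely expedient, has $\mathcal Rg(T;r)=O(T^\sigma)$ for each stationary $r$, and has $W(T)=O(T^{1/(1+\sigma)})$.*

*b) If an absolutely expedient rule has $\mathcal Rg(T;r)=O(T^\sigma)$ for each stationary $r$, then*
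$$
\liminf_{T\to\infty}\frac{W(T)}{T^{1/(1+\sigma)}}>0 .
$$

In particular, poly-logarithmic regret in stationary environments forces $W(T)=T^{1-o(1)}$. For unrestricted algorithms, logarithmic regret is compatible with $W(T)=O(\sqrt{NT})$ [19].

Finally, we consider the worst case over stationary environments alone.

**Theorem 3.**
*a) There is an absolutely expedient rule such that, for a universal constant $C$ and all $N\ge2$ and $T\ge1$,*
$$
W_{\rm st}(T)\le C\sqrt{NT\log\big(N\log(eT)\big)} .
$$
*b) Every absolutely expedient rule satisfies*
$$
\limsup_{T\to\infty}\frac{W_{\rm st}(T)}{\sqrt{NT\log\log T}}\ge\frac1{500}.
$$

**Discussion on Conditions.** The lower bounds allow a rule to use a clock and its entire history. They therefore cover the classical automata, whose only state is $p$. It matters that one rule serves all horizons, since a rule tuned to one horizon can do better at that horizon [18]. Theorems 1b) and 3b) accordingly assert large regret at infinitely many times.

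Algorithm 1 stores only $p$ and $t$. Its analysis uses only that rewards lie in $[0,1]$. We have not optimized any constants.

## 3 Model and Notation.

### 3.1 Arms and Rewards.

The set of arms is $\mathcal A=\{1,\dots,N\}$, with $N\ge2$, and the rounds are $t=0,1,2,\dots$. An *environment* is a deterministic sequence of vectors $r(t)\in[0,1]^N$. The rewards $R_a(t)$ are independent Bernoulli variables with means $r_a(t)$. This includes every fixed table of zeros and ones. The environment is *stationary* if $r(t)=r$ for all $t$.

### 3.2 Learning Rules.

The history $H(t)$ lists the arms played and the rewards received before round $t$. A *rule* assigns a probability vector $p(t)$ to each history $H(t)$, and the arm $A(t)$ is drawn from $p(t)$. We write $\mathbb E_t$ for expectation given $H(t)$.

For a given history and $r\in[0,1]^N$, let $d(r)$ be the expected value of $p(t+1)-p(t)$ when the means in round $t$ are $r$. This is an affine function of $r$.

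**Definition 1.** A rule is *absolutely expedient* if, for every history and every $r\in[0,1]^N$,
$$
r\cdot d(r)\ge0, \tag{2}
$$
with strict inequality when $p(t)$ has positive entries and the entries of $r$ are not all equal.

The lower bounds use only the weak inequality. It implies that $\mathbb E[r\cdot p(t)]$ is non-decreasing in any stationary environment $r$.

### 3.3 Regret.

Regret is measured against the best single arm:
$$
\mathcal Rg(T;r)=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=0}^{T-1}\big(r_a(t)-r(t)\cdot p(t)\big).
$$

### 3.4 Additional Notation.

We write $\mathbf 1$ for the vector of ones and $\mathbf e_a$ for a unit vector. We use $\wedge$ and $\vee$ for minimum and maximum, and $(x)_+=x\vee0$. Within one round we often omit $t$ and mark values at time $t+1$ with a superscript $+$. The letter $C$ denotes a universal constant that may change between lines.

We use the following standard facts; see [13, Chapters 14 and 15] and [10, Lemma 1].

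**Lemma 1.** *Suppose two environments agree except that, in certain rounds, arm $a$ has mean $1/2$ in one and $1/2+\Delta$ in the other, where $0<\Delta\le1/4$. Let $\mathbb P$ and $\mathbb Q$ be the resulting laws, in either order. Let $\tau$ be a bounded stopping time, and let $n$ count the plays of $a$ in those rounds before $\tau$. Then the relative entropy $\mathrm{KL}$ of $\mathbb P$ with respect to $\mathbb Q$ on $H(\tau)$ is at most $3\Delta^2\mathbb E_{\mathbb P}[n]$. For any event $E$ determined by $H(\tau)$,*
$$
|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}/2},\qquad
\mathbb P(E)\log\frac1{\mathbb Q(E)}\le \mathrm{KL}+\log2 .
$$

## 4 Proof of Theorem 1.

The proof has five parts. Section 4.1 gives the construction for the lower bound. Section 4.2 analyses one step of Algorithm 1. Section 4.3 compares any fixed arm with the baseline $B$, and Section 4.4 compares the baseline with the algorithm. Section 4.5 combines these results. We keep $\sigma$ general, for use in Theorem 2.

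### 4.1 A Hidden Change.

**Lemma 2.** *For an absolutely expedient rule, $d(\tfrac12\mathbf 1)=0$ after every history.*

*Proof.* The entries of $d(r)$ sum to zero. So for any vector $v$ and small $\epsilon>0$, inequality (2) at $r=\frac12\mathbf 1+\epsilon v$ gives $v\cdot d(\frac12\mathbf 1+\epsilon v)\ge0$. Let $\epsilon\downarrow0$ and take $v=-d(\frac12\mathbf 1)$. ∎

The next proposition turns low regret in one stationary environment into high regret after a change.

**Proposition 1.** *Take an absolutely expedient rule and an integer $t\ge1$. Let $g=\mathcal Rg(t;\mathbf e_1)$, and suppose $g\le t/4$. Then $W(t+L)\ge t$ for every integer*
$$
L\ge\max\{16t,\ 768\,tg/N\}.
$$

*Proof.* In the environment $\mathbf e_1$ we have $g=\sum_{s<t}\mathbb E[1-p_1(s)]$. By (2), $\mathbb E[1-p_1(s)]$ is non-increasing in $s$. So some arm $a\ne1$ has
$$
\pi:=\mathbb E[p_a(t)]\le\frac{g}{t(N-1)}\le\min\Big\{\frac14,\ \frac{2g}{tN}\Big\}.
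$$

Let $\Delta=4t/L\le1/4$. Consider two environments that equal $\mathbf e_1$ before round $t$. From round $t$ onwards, the first has means $\frac12\mathbf 1$ and the second has means $\frac12\mathbf 1+\Delta\mathbf e_a$. Call their laws $\mathbb P$ and $\mathbb Q$. Let $n$ count the plays of $a$ in rounds $t,\dots,t+L-1$.

By Lemma 2, $p_a$ is a martingale under $\mathbb P$ from time $t$. Hence $\mathbb E_{\mathbb P}[n]=L\pi$, and Lemma 1 gives
$$
\mathrm{KL}\le3\Delta^2L\pi=\frac{48t^2\pi}{L}\le\frac{96\,tg}{NL}\le\frac18 .
$$
The two laws of $H(t+L)$ are thus within $1/4$ in total variation. It follows that $\mathbb E_{\mathbb Q}[n/L]\le\pi+1/4\le1/2$.

Under $\mathbb Q$, compare the rule with arm $a$. The first $t$ rounds contribute at least $-t$ to the regret. The remaining rounds contribute $\Delta(L-\mathbb E_{\mathbb Q}[n])\ge2t$. ∎

### 4.2 One Step of the Algorithm.

We now consider Algorithm 1. Write
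$$
\gamma_a=\gamma_t(p_a),\qquad \Gamma=\sum_a\gamma_a,\qquad
\bar r=\mathbb E_t[B]=\frac1\Gamma\sum_a\gamma_ar_a\in[0,1].
$$
Note that $\gamma_t(p)/p$ is increasing in $p$, and that $\gamma_t(p)\le\eta_tp^2/2$ with $\eta_t\le1$.

**Lemma 3.** *The update (1) keeps $p$ a probability vector with positive entries, and is absolutely expedient. Moreover,*
$$
|p_a^+-p_a|\le\frac{\eta_t}{2}p_a,\qquad
\mathbb E_t\big[(p_a^+-p_a)^2\big]\le\eta_t\,p_a\gamma_a . \tag{3}
$$

*Proof.* The increments sum to zero by the choice of $B$. If $b$ is an arm of largest probability, then
$$
0\le B\le\frac{\gamma_b}{p_b\Gamma}\le\frac1{p_b}\le\frac1{p_a}.
$$
So both $\hat R_a$ and $B$ lie in $[0,1/p_a]$, and both have mean at most one. Therefore $|\hat R_a-B|\le1/p_a$ and $\mathbb E_t[(\hat R_a-B)^2]\le2/p_a$. Since $\gamma_a\le\eta_tp_a^2/2$, this gives (3), and positivity follows. Finally,
$$
r\cdot d(r)=\sum_a\gamma_ar_a(r_a-\bar r)=\sum_a\gamma_a(r_a-\bar r)^2,
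$$
which is positive unless all the means are equal. ∎

### 4.3 Recovery of an Arm.

For the rest of Section 4, fix $T$ and put
$$
\nu=\frac1{1+\sigma},\qquad m=1+\frac TN,
$$
so that $1/\eta_T=m^{1-\nu}$. Our first Lyapunov function is a time-dependent version of the one in [6]:
$$
D_t(p)=\int_p^1\frac{du}{\gamma_t(u)} .
$$
It measures the excess reward that an arm needs in order to recover from probability $p$.

**Proposition 2.** *In any environment, and for each arm $a$:*

*a)* $\displaystyle \mathbb E\sum_{t<T}\big(r_a(t)-\bar r(t)\big)\le196Nm^\nu$.

*b)* $\displaystyle \mathbb E\big[(Np_a(T))^{-1-\kappa}\big]\le300m$.

*Proof.* We first vary $p$. The function $\gamma_t$ is continuous and is piecewise a power, with exponent $2$ or $2+\kappa$, and $2+\kappa<4$. So for almost every $u\ge p/2$,
$$
D_t''(u)=\frac{\gamma_t'(u)}{\gamma_t(u)^2}\le\frac4{u\gamma_t(u)}\le\frac{128}{p\gamma_t(p)} .
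$$
Taylor's formula and (3) give
$$
\mathbb E_t[D_t(p_a^+)]-D_t(p_a)\le-(r_a-\bar r)+64\eta_t. \tag{4}
$$
Comparison with an integral gives $\sum_{t<T}\eta_t\le1+Nm^\nu/\nu\le3Nm^\nu$.

We next vary $t$. Since $\gamma_{t+1}\le\gamma_t$, for every $p$ we have
$$
D_{t+1}(p)-D_t(p)\le\delta_t:=\int_0^1\Big(\frac1{\gamma_{t+1}(u)}-\frac1{\gamma_t(u)}\Big)du .
$$
Let $u_T=\eta_T^{1/\kappa}/N$. For $u\le u_T$ the cap is inactive up to time $T$, so $\gamma_T(u)=\gamma_0(u)$. This is where the state dependence of the learning rate is needed. For $u>u_T$ we have $\gamma_T(u)=\eta_Tu^2/2$. Telescoping, and using $1+1/\kappa=1/\sigma$,
$$
\sum_{t<T}\delta_t\le\int_{u_T}^1\frac{2\,du}{\eta_Tu^2}\le 2N\eta_T^{-1/\sigma}=2Nm^\nu .
$$

Finally, $D_0(1/N)\le2N$. Summing (4) and adding these bounds,
$$
\mathbb E\big[D_T(p_a(T))\big]+\mathbb E\sum_{t<T}\big(r_a(t)-\bar r(t)\big)\le196Nm^\nu. \tag{5}
$$
Part a) follows because $D_T\ge0$.

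Since $r_a-\bar r\ge-1$, inequality (5) also gives $\mathbb E[D_T(p_a(T))]\le197Nm$. From $\gamma_T(u)\le N^\kappa u^{2+\kappa}/2$ we obtain
$$
D_T(p)\ge\frac{2N}{1+\kappa}\big((Np)^{-1-\kappa}-1\big).
$$
Part b) follows because $1+\kappa<3$. ∎

### 4.4 The Cost of Exploration.

**Proposition 3.** *In any environment,*
$$
\mathbb E\sum_{t<T}\big(\bar r(t)-r(t)\cdot p(t)\big)
\le\frac{2N}{\kappa}(300m)^\sigma+2Nm^{1-\nu}\big(1+\log(301m)\big).
$$

*Proof.* Define
$$
F_t(p)=\int_p^{1/N}\frac{u\,du}{\gamma_t(u)} .
$$
Its derivative $-p/\gamma_t(p)$ is increasing, so $F_t$ is convex. Hence $F_t(p_a^+)-F_t(p_a)\ge-p_a(\hat R_a-B)$, and so
$$
\sum_a\mathbb E_t\big[F_t(p_a^+)-F_t(p_a)\big]\ge\bar r-r\cdot p. \tag{6}
$$

For $p\le1/N$ we have $F_{t+1}(p)\ge F_t(p)$. For $p>1/N$ we have $F_t(p)=-2\log(Np)/\eta_t$. In both cases,
$$
F_{t+1}(p)-F_t(p)\ge-2Np\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big).
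$$
The probabilities sum to one and $F_0(1/N)=0$. So summing (6) gives
$$
\mathbb E\sum_{t<T}\big(\bar r(t)-r(t)\cdot p(t)\big)\le\sum_a\mathbb E\big[F_T(p_a(T))\big]+\frac{2N}{\eta_T}. \tag{7}
$$

Let $x=1/(Np_a(T))$. Since $u/\gamma_T(u)\le\frac2u\big((Nu)^{-\kappa}+\eta_T^{-1}\big)$,
$$
F_T(p_a(T))\le\frac2\kappa x^\kappa+\frac2{\eta_T}\log\big(1+x^{1+\kappa}\big).
$$
Now $\kappa/(1+\kappa)=\sigma$. By Jensen's inequality and Proposition 2b),
$$
\mathbb E[x^\kappa]\le(300m)^\sigma,\qquad \mathbb E\big[\log(1+x^{1+\kappa})\big]\le\log(301m).
$$
Substituting into (7) proves the result. ∎

### 4.5 Regret Bounds.

*Proof of Theorem 1.* a) Absolute expediency is Lemma 3. For $\sigma\le\beta$ we have
$$
\sigma\le\beta\le\nu,\qquad 1-\nu\le1-\beta<\beta .
$$
Adding Propositions 2a) and 3 therefore gives $W(T)\le CNm^\nu/\sigma$. If $T\ge N$ then $m\le2T/N$. If $T<N$ then $W(T)\le T\le N^{1-\nu}T^\nu$. So, for all $T$,
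$$
W(T)\le\frac C\sigma N^{1-\nu}T^\nu. \tag{8}
$$
When $\sigma=\beta$ we have $\nu=\beta$, as required.

b) Suppose that $W(T)\le cN^{1-\beta}T^\beta$ for all large $T$. For large $t$, Proposition 1 applies with $L=\lceil768cN^{-\beta}t^{1+\beta}\rceil$, and $t+L\le800cN^{-\beta}t^{1+\beta}$. Therefore
$$
t\le W(t+L)\le c\,(800c)^\beta N^{1-\beta-\beta^2}t^{\beta(1+\beta)}=c\,(800c)^\beta\,t .
$$
This forces $c\ge800^{-\beta^2}>1/13$. ∎

## 5 Proof of Theorem 2.

The main remaining task is to bound the regret of Algorithm 1 in a stationary environment. As in [6], we treat separately the times at which the optimal arms have probability at most one half.

Fix a stationary $r$ whose entries are not all equal, since otherwise the regret is zero. Constants in $O(\cdot)$ may depend on $r$, $N$ and $\sigma$. Let $S$ be the set of optimal arms, and let $\Delta>0$ be the gap between the best mean and the next best value. Put
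$$
P=\sum_{a\in S}p_a,\qquad q=1-P,\qquad
\Gamma_S=\sum_{a\in S}\gamma_a,\qquad G=\frac{\Gamma_S(\Gamma-\Gamma_S)}\Gamma .
$$

**Lemma 4.** *We have*
$$
\mathbb E_t[P^+-P]\ge\Delta G,\qquad
\mathbb E_t[(P^+-P)^2]\le\eta_tPG,\qquad
G\ge\tfrac12\gamma_t\Big(\frac{P\wedge q}N\Big).
$$

*Proof.* Summing (1) over $S$,
$$
P^+-P=\frac{\Gamma-\Gamma_S}{\Gamma}\sum_{a\in S}\gamma_a\hat R_a-\frac{\Gamma_S}{\Gamma}\sum_{a\notin S}\gamma_a\hat R_a .
$$
This gives the first bound, and also $\mathbb E_t|P^+-P|\le2G$. By (3), $|P^+-P|\le\eta_tP/2$, which gives the second bound.

For the third, $G\ge\frac12\min\{\Gamma_S,\Gamma-\Gamma_S\}$. Some arm in $S$ has probability at least $P/N$, and some arm outside $S$ has probability at least $q/N$. ∎

**Proposition 4.** $\displaystyle\sum_{t<T}\mathbb P\big(P(t)\le\tfrac12\big)=O(1/\eta_T)$.

*Proof.* Choose $t_0$ with $\eta_{t_0}\le\Delta/96$. We have $P^+\ge P/2$. So, for $t\ge t_0$, Taylor's formula and Lemma 4 give
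$$
\mathbb E_t\big[(P^+)^{-3}\big]-P^{-3}\le-\frac{G}{P^4}(3\Delta-192\eta_t)\le-\frac{\Delta G}{P^4}.
$$
If $P\le1/2$, then $G\ge\frac12\gamma_t(P/N)\ge\eta_tP^4/(4N^2)$, because $\kappa<2$. Summing over $t$,
$$
\sum_{t\ge t_0}\eta_t\,\mathbb P\big(P(t)\le\tfrac12\big)\le\frac{4N^2}\Delta\,\mathbb E\big[P(t_0)^{-3}\big].
$$
The right side is finite, since $P(t_0)\ge2^{-t_0}/N$. The result follows because $\eta_t$ is decreasing. ∎

*Proof of Theorem 2.* a) By Lemma 3 and (8), only the stationary bound remains. Let $\epsilon=T^{\sigma-1}$ and define
$$
h(u)=\frac{u\vee\epsilon}{\gamma_T\big((u\vee\epsilon)/N\big)},\qquad U(q)=\int_0^qh(u)\,du .
$$
The function $h$ is positive and non-increasing, so $U$ is concave. For $t<T$, Lemma 4 and $\gamma_t\ge\gamma_T$ give
$$
\mathbb E_t[U(q^+)]-U(q)\le-\Delta\,h(q)\,G\le-\frac\Delta2\,q\,\mathbb I\big[\epsilon\le q<\tfrac12\big].
$$
Splitting according to whether $q<\epsilon$, $\epsilon\le q<\frac12$ or $q\ge\frac12$,
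$$
\mathcal Rg(T;r)\le\sum_{t<T}\mathbb E[q(t)]
\le\epsilon T+\frac{2U(1)}\Delta+\sum_{t<T}\mathbb P\big(P(t)\le\tfrac12\big).
$$
For $u\ge\epsilon$ we have $h(u)\le2N^2\big(u^{-1-\kappa}+u^{-1}\eta_T^{-1}\big)$. Thus
$$
U(1)=O\big(\epsilon^{-\kappa}+\eta_T^{-1}\log(eT)\big).
$$
Now $\epsilon T=\epsilon^{-\kappa}=T^\sigma$, while $\eta_T^{-1}=O(T^{\sigma/(1+\sigma)})$. With Proposition 4, the regret is $O(T^\sigma)$.

b) Suppose $\mathcal Rg(t;\mathbf e_1)\le c_0t^\sigma$ for all $t\ge1$. Choose $c>0$ with $768c_0c^{1+\sigma}/N\le1/2$. For all large $T$, Proposition 1 applies with $t=\lfloor cT^{1/(1+\sigma)}\rfloor$ and $L=T-t$. Hence $W(T)\ge t$. ∎

## 6 Conclusion.

An absolutely expedient rule cannot restore probability to an arm without evidence in its favour. This raises the minimax regret from order $\sqrt T$ to order $T^{0.618\ldots}$ in changing environments, and to order $\sqrt{T\log\log T}$ in stationary ones. State-dependent learning rates attain both bounds.

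Algorithm 1 uses a clock for its cap. We do not know whether a time-invariant automaton with a continuous update can attain the bound of Theorem 1. The sharp constants in Theorems 1 and 3 also remain open.

## Appendix A. Proof of Theorem 3.

We prove the lower bound first. We then define a second algorithm, control its estimation errors, and bound its regret.

### A.1 The Lower Bound.

At a tie, each probability is a bounded martingale, so its expected number of large moves is finite. Low regret would require too many such moves.

*Proof of Theorem 3b).* Suppose that $W_{\rm st}(T)\le\frac1{500}\sqrt{NT\log\log T}$ for all large $T$. Choose an arm $a$ with $p_a(0)\le1/N$. For large $k$, set
$$
T_k=k!,\qquad \ell_k=\log\log T_k,\qquad \Delta_k=\frac15\sqrt{\frac{N\ell_k}{T_k}} .
$$
Let $\mathbb P$ and $\mathbb Q_k$ be the laws in the stationary environments $\frac12\mathbf 1$ and $\frac12\mathbf 1+\Delta_k\mathbf e_a$. Define
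$$
\tau_k=T_k\wedge\min\Big\{t\ge T_{k-1}:p_a(t)\ge\frac7{4N}\Big\},
\qquad
E_k=\Big\{p_a(T_{k-1})\le\frac3{2N},\ p_a(\tau_k)\ge\frac7{4N}\Big\}.
$$
By Lemma 2, $p_a$ is a $[0,1]$-valued martingale under $\mathbb P$. Its increments are orthogonal, so
$$
\sum_k\mathbb P(E_k)\le16N^2\sum_k\mathbb E_{\mathbb P}\big[(p_a(\tau_k)-p_a(T_{k-1}))^2\big]\le16N^2. \tag{9}
$$

We next show that $\mathbb Q_k(E_k)\ge1/4$ for large $k$. Since $\mathbb E_{\mathbb P}[p_a(t)]\le1/N$, Markov's inequality gives
$$
\mathbb P\Big(p_a(T_{k-1})\le\frac3{2N}\Big)\ge\frac13 .
$$
The relative entropy of $\mathbb P$ with respect to $\mathbb Q_k$ on $H(T_{k-1})$ is at most $3\Delta_k^2T_{k-1}/N=3\ell_k/(25k)$, which tends to zero. So the same event has $\mathbb Q_k$-probability at least $\frac13-o(1)$.

Under $\mathbb Q_k$, the mean of $p_a(t)$ is non-decreasing by (2). Hence
$$
\mathbb E_{\mathbb Q_k}[1-p_a(T_k)]\le\frac{W_{\rm st}(T_k)}{\Delta_kT_k}\le\frac1{100}.
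$$
So $p_a(T_k)\ge\frac78\ge\frac7{4N}$, except with probability at most $0.08$. It follows that $\mathbb Q_k(E_k)\ge\frac13-0.08-o(1)\ge\frac14$ for large $k$.

Under $\mathbb Q_k$, the expected number of plays of $a$ before $\tau_k$ is at most $T_{k-1}+7T_k/(4N)$. For large $k$ this is at most $2T_k/N$. The relative entropy of $\mathbb Q_k$ with respect to $\mathbb P$ on $H(\tau_k)$ is therefore at most $6\ell_k/25$. By Lemma 1,
$$
\mathbb P(E_k)\ge\frac1{16}e^{-24\ell_k/25}\ge\frac1{16}(k\log k)^{-24/25}.
$$
This is not summable, which contradicts (9). ∎

### A.2 A Second Algorithm.

In [6], the reciprocal of a small optimal-arm probability has negative drift when $\alpha$ is small relative to the gap. For their averaged algorithm, the authors also suggest estimating the gap. We use a separate lower confidence bound for each pair of arms.

Divide the plays of each arm into stages $k=0,1,2,\dots$, where stage $k$ contains $2^k$ plays. An arm is *in stage $k$* if its next play belongs to that stage. Its estimate $\hat r_a$ is then its average reward over stage $k-1$, or zero if $k=0$. Its confidence radius is
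$$
\rho_a=\sqrt{2^{1-k}\log\big(N(k+1)\big)} .
$$

**Algorithm 2.** Start with $p_a=1/N$. In round $t$, compute
$$
\lambda_{ab}=\frac1{48}\Big[\big(|\hat r_a-\hat r_b|-\rho_a-\rho_b\big)_++\frac1{t+1}\Big],
\qquad
c_{ab}=\lambda_{ab}\,p_ap_b\,(p_a\wedge p_b).
$$
Then draw an arm from $p$ and update
$$
p_a\leftarrow p_a+\sum_{b\ne a}c_{ab}(\hat R_a-\hat R_b).
$$

Since $c_{ab}=c_{ba}$, the probabilities still sum to one. Since $\lambda_{ab}\le1/24$, we have $|p_a^+-p_a|\le p_a/24$. Also
$$
r\cdot d(r)=\sum_{a<b}c_{ab}(r_a-r_b)^2,
$$
with every $c_{ab}>0$. So the rule is absolutely expedient.

### A.3 Estimation Errors.

Fix a stationary environment $r$. Let $y_a=(|\hat r_a-r_a|-\rho_a)_+\in[0,1]$ be the amount by which the confidence interval of arm $a$ fails. Write $y_{a,k}$ for its value in stage $k$. We may draw the successive rewards of each arm in advance, so that the $y_{a,k}$ are all defined and are independent. Put
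$$
Z=\sum_{a,k}2^ky_{a,k}^2,\qquad
z(t)=\sum_ap_a(t)y_a(t)^2,\qquad
\zeta(t)=\frac{z(t)+(t+1)^{-2}}{32}.
$$
Let $K(t)=\sum_{s<t}\zeta(s)$ and $K=K(\infty)$.

**Lemma 5.** $\mathbb E[e^{Z/2}]\le2$ *and* $\mathbb E[e^{4K}]\le2$.

*Proof.* We have $y_{a,0}=0$, since the radius in stage $0$ exceeds one. For $k\ge1$ and $u\ge0$, Hoeffding's inequality [17] gives
$$
\mathbb P\big(2^ky_{a,k}^2>u\big)\le\frac{2e^{-u}}{N^2(k+1)^2}. \tag{10}
$$
Hence $\mathbb E\exp(2^ky_{a,k}^2/2)\le1+2N^{-2}(k+1)^{-2}$. Multiplying over $a$ and $k$ gives $\mathbb E[e^{Z/2}]\le e^{\pi^2/6-1}\le2$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_t\exp(-y_{A(t)}^2/2)\le e^{-z(t)/4}$. So
$$
\exp\sum_{s<t}\Big(\frac{z(s)}4-\frac{y_{A(s)}(s)^2}2\Big)
$$
is a supermartingale. Also $\sum_sy_{A(s)}(s)^2\le Z$. By the Cauchy-Schwarz inequality and monotone convergence, $\mathbb E\exp(\sum_sz(s)/8)\le\sqrt2$. Therefore $\mathbb E[e^{4K}]\le\sqrt2\,e^{\pi^2/48}\le2$. ∎

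### A.4 Drift of the Optimal Arm.

Fix an optimal arm $\star$. In what follows, sums over $b$ exclude $\star$. Put
$$
\Delta_b=r_\star-r_b,\quad \lambda_b=\lambda_{\star b},\quad
w_b=p_b(p_\star\wedge p_b),\quad \Lambda=\sum_bw_b\lambda_b^2,\quad x=\frac1{p_\star}.
$$

**Proposition 5.** *The process $M(t)=x(t)e^{-K(t)}$ is a supermartingale, and*
$$
\mathbb E\Big[e^{-K}\sum_tx(t)\Lambda(t)\Big]\le N,\qquad
\mathbb E\sum_t\Lambda(t)\le1+\log N .
$$

*Proof.* Write $p_\star^+=p_\star(1+\xi)$, so that $\xi=\sum_b\lambda_bw_b(\hat R_\star-\hat R_b)$. Note that $w_b\le p_b$ and $\sum_bw_b\le p_\star$. Then $\mathbb E_t[\xi]=\sum_bw_b\lambda_b\Delta_b$, and by the Cauchy-Schwarz inequality,
$$
\mathbb E_t[\xi^2]\le\frac1{p_\star}\Big(\sum_b\lambda_bw_b\Big)^2+\sum_b\frac{\lambda_b^2w_b^2}{p_b}\le2\Lambda .
$$

Let $v_b=y_\star+y_b+1/(t+1)$. The definition of $\lambda_b$ gives $48\lambda_b\le\Delta_b+v_b$. Hence
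$$
4\lambda_b^2-\lambda_b\Delta_b\le-44\lambda_b^2+\lambda_bv_b\le-\lambda_b^2+\frac{v_b^2}{96}.
$$
Since $\sum_bw_bv_b^2\le3\big(z+(t+1)^{-2}\big)$, we conclude that
$$
\mathbb E_t[-\xi+2\xi^2]\le-\Lambda+\zeta .
$$

For $|\xi|\le1/2$, both $(1+\xi)^{-1}-1$ and $-\log(1+\xi)$ are at most $-\xi+2\xi^2$. So
$$
\mathbb E_t[x^+]\le xe^\zeta-x\Lambda,\qquad
\mathbb E_t[\log x^+]\le\log x-\Lambda+\zeta .
$$
Multiply the first inequality by $e^{-K(t+1)}$, which is determined by $H(t)$. This shows that $M$ is a supermartingale, and summing over $t$ gives the first bound, as $M(0)=N$. Summing the second inequality gives the second bound, since $\log x\ge0$ and $\mathbb E[K]\le1$ by Lemma 5. ∎

### A.5 Regret Bound.

*Proof of Theorem 3a).* Let $\ell=\log(N\log(eT))$ and $\epsilon_a=2\rho_a+y_a$. Every stage occupied in a round $t<T$ has $2^k\le T$, and so $\log(N(k+1))\le2\ell$. By the triangle inequality, $\Delta_b\le48\lambda_b+\epsilon_b+\epsilon_\star$. Thus
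$$
\mathcal Rg(T;r)\le48\,\mathbb E\sum_{t<T}\sum_bp_b\lambda_b
+\mathbb E\sum_{t<T}\epsilon_{A(t)}+\mathbb E\sum_{t<T}\epsilon_\star. \tag{11}
$$
We show that each term is at most $C\sqrt{NT\ell}$.

For the first term, if $p_b\ge p_\star$ then $xw_b=p_b$, and otherwise $w_b=p_b^2$. Applying the Cauchy-Schwarz inequality to each group of arms,
$$
\sum_bp_b\lambda_b\le\sqrt{x\Lambda}+\sqrt{N\Lambda}.
$$
Now apply it to the sum over $t$ and to the expectation. By Proposition 5,
$$
\mathbb E\sum_{t<T}\sum_bp_b\lambda_b\le\sqrt{NT\,\mathbb E[e^K]}+\sqrt{NT(1+\log N)}\le C\sqrt{NT\ell}.
$$

For the second term, the radius at the $n$th play of an arm is at most $\sqrt{8\ell/n}$. So $\sum_{t<T}\rho_{A(t)}\le2\sqrt{8NT\ell}$. Also $\sum_{t<T}y_{A(t)}\le\sqrt{TZ}$, which has mean at most $C\sqrt T$ by Lemma 5.

For the third term, let $L_k$ be the number of rounds $t<T$ in which $\star$ is in stage $k$. Let $\epsilon_{\star,k}$ be the value of $\epsilon_\star$ in that stage. The term equals $\sum_{k:2^k\le T}\mathbb E[\epsilon_{\star,k}L_k]$. By (10),
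$$
\|\epsilon_{\star,k}\|_6\le C\sqrt\ell\,2^{-k/2}.
$$
Since $L_k\le T$, the stages with $2^k>T/N$ contribute at most $C\sqrt{NT\ell}$.

For the remaining stages, note that $\mathbb E_t[xI_\star]=1$. Also $M(t)\le2M(t+1)$, because $|\xi|\le1/24$ and $\zeta\le1/16$. Therefore
$$
\mathbb E\big[e^{-K}L_k\big]
\le2\,\mathbb E\sum_{t<T}M(t+1)\,I_\star(t)\,\mathbb I[\star\text{ is in stage }k\text{ at time }t]
\le2^{k+1}N .
$$
The last step applies optional stopping to $M$ just after each of the $2^k$ plays in the stage. Now use $L_k\le T^{1/3}L_k^{2/3}$, Hölder's inequality and Lemma 5:
$$
\mathbb E[\epsilon_{\star,k}L_k]
\le T^{1/3}\,\|\epsilon_{\star,k}\|_6\,\big(\mathbb E[e^{4K}]\big)^{1/6}\big(\mathbb E[e^{-K}L_k]\big)^{2/3}
\le C\sqrt\ell\,T^{1/3}N^{2/3}2^{k/6}.
$$
Summing over $2^k\le T/N$ gives at most $C\sqrt{NT\ell}$. Substituting the three bounds into (11) completes the proof. ∎
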